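# Counterfactual Stability and Monotonicity in Markov Decision Processes: A Sharp Threshold for Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper establishes limits on robust counterfactual inference for Markov Decision Processes (MDPs). The closed-form bounds of Lally, Kazemi and Paoletti assume counterfactual stability and counterfactual monotonicity at the observed transitions. For these bounds to hold whichever transition is observed, one causal model must satisfy both assumptions everywhere.

We prove that such a model always exists when the cross-ratio $\Delta$ of the transition probabilities is at most $4$. For every bound $\Delta>4$, it can fail to exist with three states, and deciding its existence is NP-complete. In the worst case, monotonicity must then be weakened by the factor $2-2/\sqrt\Delta$. The Gumbel-max model attains this factor, and doing better is NP-hard even when a stable, exactly monotone model exists. Tight bounds over the models that satisfy the assumptions everywhere are NP-hard to approximate to within a small constant, already for one transition.

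Finally, we construct an MDP and a behavioural policy for which the expected pessimistic counterfactual value exceeds the expected return of an agent who sees all the noise in advance. This holds under every compatible causal model with independent noise across time.

## 1 Introduction

Counterfactual inference asks how an observed path of an MDP would have unfolded under other decisions. The transition probabilities do not determine the answer, because many structural causal models (SCMs) produce the same MDP. A common choice is the Gumbel-max SCM, which is motivated by *counterfactual stability* [3].

Lally, Kazemi and Paoletti [1] replace this single model by bounds. They observe that Gumbel-max can make a possible but unobserved outcome more likely, and they exclude such behaviour with a second assumption, *counterfactual monotonicity*. Under both assumptions they derive closed-form bounds, assemble them into an interval MDP, and compute a policy with a guaranteed worst-case value. Their subsequent work carries both assumptions over to MDPs learned from data [2].

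Their optimisation problem imposes the assumptions only at the transition that was observed, and we do not dispute its solution. However, the system's causal model is fixed before the path is drawn. The guarantee covers every observation only if that one model satisfies the assumptions at all of them. We ask whether such a model exists, and whether this stronger requirement can be used to compute tighter bounds.

**Contributions.** The answers depend on the cross-ratio $\Delta$, the largest factor by which a change of state or action alters the odds between two outcomes (Definition 3.3).

- **A sharp threshold.** Gumbel-max is stable, and it is monotone up to the factor $\max\{1,2-2/\sqrt\Delta\}$. For $\Delta>4$, no smaller factor works for all MDPs. It is also NP-hard to distinguish MDPs with a stable and monotone model from those in which no stable model achieves a given smaller factor (Theorems 4.1 and 4.2).
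- **Hardness of tighter bounds.** Suppose the assumptions are imposed at all observations. For a single counterfactual probability, it is NP-hard to tell whether the tight lower bound is near $0$ or at least nearly $1/4$, even when $\Delta\le3$. Under stability alone, and with a larger constant cross-ratio, the gap is from near $0$ to near $1$ (Theorem 4.3).
- **Unattainable guarantees.** In an explicit MDP with $\Delta=\infty$, the pessimistic value of [1] averages at least $0.789$ per round. No SCM with independent noise across time allows any policy an average above $0.784$ (Theorem 5.1).

## 2 Background

We first fix notation and review the closest work.

**Markov Decision Processes.** All MDPs are finite. We call a state-action pair a *row* and denote it by its transition distribution $p$, so $p_i$ is the probability of moving to state $i$. We often specify a row by unnormalised weights. An observed transition is written $p\to i$, where $p_i>0$.

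**Counterfactual Inference in MDPs.** In an SCM $S_{t+1}=f(S_t,A_t,U_t)$, each noise value selects a *response function*, which assigns a next state to every row. Following the canonical representation [5], a *model* is a distribution $\theta$ over response functions $X=(X_p)_p$ such that $X_p$ has law $p$ for every row. After observing $p\to i$, the counterfactual distribution of row $q$ is

$$Q_j=\Pr(X_q=j\mid X_p=i).$$

Along a path, the noise variables $U_t$ are independent, as in [1], and we allow a different model at each time. The counterfactual distributions at successive times form a counterfactual MDP [7].

The *Gumbel-max model* $\theta_G$ draws an independent standard exponential $E_i$ for each state and sets $X_p=\arg\min_i E_i/p_i$.

**Partial Counterfactual Inference.** Bounds over all compatible models can be obtained by optimisation [5], and in basic cases in closed form [6]. Haugh and Singal [4] encode stability through linear constraints and show that Gumbel-max need not be the only stable model. One might therefore hope that another stable model is monotone. To our knowledge, this question has not been settled.

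NP-hardness is known for causal bounds on polytree graphs [8] and for general marginal problems [9]. In our setting there is just one mechanism, and the input specifies only its single-row marginals. The constraints linking different rows cannot be chosen freely, since the two assumptions dictate them.

## 3 Assumptions on Canonical SCMs

### 3.1 Stability and Monotonicity

We state the assumptions of [1, 3] as properties of a model, with a parameter $c\ge1$ that measures departures from monotonicity.

**Definition 3.1 (Stability).** A model is *stable* if $\Pr(X_p=i,X_q=j)=0$ for all rows $p,q$ and states $i\ne j$ with $p_i,p_j>0$ and $q_i/p_i\ge q_j/p_j$.

**Definition 3.2 ($c$-monotonicity).** A model is *$c$-monotone* if, for all rows $p,q$,

- (Mon1) $\Pr(X_p=i,X_q=i)\ge p_iq_i$ for every $i$;
- (Mon2) $\Pr(X_p=i,X_q=j)\le c\,p_iq_j$ for all $i\neq j$ with $p_j>0$.

It is *monotone* if it is $1$-monotone.

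We use two facts about the closed-form bounds [1, Theorems 4.1–4.3]. First, they contain the counterfactual probabilities of any model that satisfies both assumptions at the observed transition $p\to i$. Second, any distribution $Q$ within the bounds for row $q$ has the following properties.

- (B1) $Q_j=0$ whenever $q_j=0$. If $q$ is the observed state-action pair, then $Q_i=1$.
- (B2) $Q_j=0$ if $j\ne i$, $p_j>0$ and $q_i/p_i\ge q_j/p_j$.
- (B3) $Q_i\ge q_i$, and $Q_j\le q_j$ if $j\ne i$ and $p_j>0$.

Consequently, **a model lies within the bounds at every possible observation if and only if it is stable and monotone.**

Our results are expressed through Birkhoff's cross-ratio [11].

**Definition 3.3 (Cross-ratio).** For an MDP $\mathcal M$, let $\Delta(\mathcal M)$ be the least $\Delta\ge1$ such that $p_iq_j\le\Delta\,p_jq_i$ for all states $i,j$ and all rows $p,q$ with overlapping supports. If there is no such number, set $\Delta(\mathcal M)=\infty$.

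A finite cross-ratio forces overlapping supports to coincide.

For rows with positive weights $w,w'$, stability says that, almost surely,

$$X_w=i,\quad X_{w'}=j\ne i\qquad\Longrightarrow\qquad w'_j/w_j>w'_i/w_i. \tag{1}$$

### 3.2 A Three-State Example

Take states $o,x,y$ and a single action. For $\alpha>0$ and $\lambda>1$, give the three rows the weights

$$p\propto(1,\alpha,\alpha/\lambda),\qquad q\propto(1,\alpha/\lambda,\alpha),\qquad r\propto(1,\alpha,\alpha).$$

The cross-ratio is $\lambda^2$.

**Lemma 3.1.** Every stable model of this MDP satisfies

$$\Pr(X_p=x,X_q=y)=2\Big(1-\frac1\lambda\Big)\frac{1+\alpha+\alpha/\lambda}{1+2\alpha}\;p_xq_y.$$

*Proof.* By (1), $X_r\in\{o,x\}$ implies $X_p=X_r$, and $X_r\in\{o,y\}$ implies $X_q=X_r$. The event is therefore the disjoint union of $\{X_p=x,X_r=y\}$ and $\{X_q=y,X_r=x\}$. Their probabilities are $p_x-r_x$ and $q_y-r_y$. Substituting the weights gives the formula. ∎

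For $\alpha=1$ and $\lambda=4$, the rows are $(4,4,1)/9$, $(4,1,4)/9$ and $(1,1,1)/3$. Table 1 compares the closed-form bounds with the values that stability forces. The entry for $x$ follows because $X_q=x$ implies $X_p=x$.

| Next state | Nominal $q$ | Bounds of [1] | Every stable model |
|---|---|---|---|
| $o$ | $4/9$ | $[11/36,\ 4/9]$ | $1/4$ |
| $x$ | $1/9$ | $[1/9,\ 1/4]$ | $1/4$ |
| $y$ | $4/9$ | $[11/36,\ 4/9]$ | $1/2$ |

*Table 1: Counterfactual probabilities of row $q$ after observing $p\to x$.*

This MDP has no stable and monotone model. Assuming the two properties only along the observed path does not avoid the difficulty.

**Corollary 3.2.** In the MDP of Table 1, fix any model for each time step and sample a path with $T$ transitions. The closed-form bounds contain the true counterfactual MDP with probability at most $(80/81)^{\lfloor T/2\rfloor}$.

*Proof.* For each $t$, the model at time $t$ violates the bounds at some transition. All transition probabilities are at least $1/9$. Given the states up to time $t-1$, that transition is thus taken at time $t$ with probability at least $1/81$. Apply this to $t=1,3,5,\dots$. ∎

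## 4 Deriving the Threshold

Define

$$\kappa(\Delta)=\max\Big\{1,\ 2-\frac2{\sqrt\Delta}\Big\},\qquad\kappa(\infty)=2.$$

Theorems 4.1 and 4.2 show that $\kappa$ marks both the limit of guaranteed existence and the onset of NP-hardness. We outline the arguments after the statements. Full proofs are in Appendices A and B.

**Theorem 4.1.** The Gumbel-max model of any MDP $\mathcal M$ is stable and $\kappa(\Delta(\mathcal M))$-monotone. In particular, it is always $2$-monotone, and it is monotone when $\Delta(\mathcal M)\le4$.

**Theorem 4.2.** Fix $4<\Delta\le\infty$ and $1\le c<\kappa(\Delta)$. Consider MDPs with positive rational transition probabilities and cross-ratio at most $\Delta$.

1. Some such MDP, with three states and one action, has no stable $c$-monotone model.
2. It is NP-hard to distinguish those that have a stable monotone model from those that have no stable $c$-monotone model.
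3. For rational $c$, deciding whether a stable $c$-monotone model exists is NP-complete.

Below the threshold a model always exists, but optimising over the models remains hard.

**Theorem 4.3.** Fix $0<\gamma<1/8$. The input is an MDP with positive rational transition probabilities, one observed transition and one counterfactual transition.

1. Let $L$ be the minimum counterfactual probability over all stable monotone models. It is NP-hard to distinguish $L\le\gamma$ from $L\ge1/4-\gamma$, even when $\Delta(\mathcal M)\le3$.
2. Let $L$ be the minimum over all stable models. It is NP-hard to distinguish $L\le\gamma$ from $L\ge1-\gamma$, even when $\Delta(\mathcal M)$ is bounded by a constant depending on $\gamma$.

**Proof Sketch.** Theorem 4.1 follows from an integral formula for the joint law of two Gumbel-max outcomes. The hardness results share one reduction from 3-SAT, which has three steps.

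1. **Perturbing the example (B.1).** We slightly lower the weight of $x$ in row $r$. A stable model can now escape Lemma 3.1, but only by putting substantial mass on a near-tie in which $p$ selects $x$ and $r$ selects neither $x$ nor $y$. Further rows encode the formula.
2. **Unsatisfiable formulas (B.2).** On the near-tie, stability forces the model to select a literal from every clause, apart from an event of very small probability. The marginals also make contradictory selections very unlikely. Without a satisfying assignment, the near-tie therefore has too little mass.
3. **Satisfiable formulas (B.3).** A satisfying assignment yields an explicit signed measure with zero marginals. Adding it to Gumbel-max preserves stability and removes every violation of monotonicity.

**Repairing the Bounds.** For $c\ge1$, define the *$c$-relaxed bounds* by (B1)–(B3), with $Q_j\le q_j$ replaced by $Q_j\le cq_j$, together with the universally valid inequalities $Q_j\le q_j/p_i$. These are still closed-form intervals. A model satisfies them at every observation exactly when it is stable and $c$-monotone.

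By Theorems 4.1 and 4.2, such a model exists for every MDP of cross-ratio at most $\Delta$ if and only if $c\ge\kappa(\Delta)$. For unrestricted MDPs, the best constant is exactly $2$. This repair makes the assumptions consistent. Whether they describe the true system remains a modelling judgement.

## 5 Limits of Robust Counterfactual Policies

Given a path $\tau$, let $\underline V(\tau)$ be the pessimistic value of [1]: the best worst-case return over the counterfactual MDPs within the closed-form bounds. For a sequence of models $\boldsymbol\theta=(\theta_t)_t$, let $V_{\boldsymbol\theta}(\tau)$ be the optimal value of the true counterfactual MDP. In both cases the policy may depend on all of $\tau$.

Even when the assumptions are inconsistent, $\underline V$ might remain a valid lower bound for some SCM that violates them. The next theorem rules this out in general.

**Theorem 5.1.** There are an MDP, with $\Delta(\mathcal M)=\infty$, and a deterministic behavioural policy with the following property. For every $k\ge1$, paths of $4k$ steps satisfy

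$$\mathbb E\,\underline V(\tau)\ge0.789\,k,\qquad \mathbb E\,V_{\boldsymbol\theta}(\tau)\le0.784\,k\quad\text{for every }\boldsymbol\theta.$$

The second inequality assumes neither stability nor monotonicity, and it also holds for an agent who sees all the noise in advance. Moreover, for each $\boldsymbol\theta$,

$$\Pr\big(\underline V(\tau)\ge V_{\boldsymbol\theta}(\tau)+k/200\big)\ge1-e^{-\Omega(k)},$$

with an absolute implied constant.

The construction is in Appendix C. In each round the agent chooses between two gambles. Across different observations, the bounds certify pairwise relations between the gambles that no joint distribution can realise. This is the same type of obstruction as a Bell inequality [13].

By Theorem 4.1, the phenomenon cannot occur when $\Delta(\mathcal M)\le4$, or when the $2$-relaxed bounds are used. In both cases the intervals contain the Gumbel-max counterfactual MDP on every path.

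## 6 Conclusion

As properties of a causal model, stability and monotonicity are always compatible up to cross-ratio $4$. Above that threshold they may conflict, and detecting the conflict is NP-complete. Without a bound on the cross-ratio, the resulting value guarantees can be unattainable under every compatible SCM. Weakening monotonicity by the factor $\kappa(\Delta)$ restores consistency, and no smaller factor does so for all MDPs.

**Future Work.** Our negative results are worst-case statements, and they do not decide whether the benchmarks of [1] admit stable monotone models. It would be useful to find structured classes with large cross-ratio where existence can be checked efficiently. We also do not know whether the constant $1/4$ in Theorem 4.3 is optimal.

## A Gumbel-max SCMs

Call a response function *scored* if there is a vector $u\ge0$ such that, in every row $w$, it selects the unique maximiser of $w_iu_i$. The following lemma is the argument of Oberst and Sontag [3].

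**Lemma A.1.** A model supported on scored response functions is stable. In particular, $\theta_G$ is stable.

*Proof.* If $p$ selects $i$ and $q$ selects $j\ne i$, then $p_iu_i>p_ju_j$ and $q_ju_j>q_iu_i$. Multiplying gives $p_iq_j>p_jq_i$. For Gumbel-max, take $u_i=1/E_i$. ∎

Define the increasing, $1$-Lipschitz function

$$g(v)=\int_0^v\frac{ds}{\max(1,s)^2}=\begin{cases}v,&v\le1,\\2-1/v,&v\ge1.\end{cases}$$

Exact joint probabilities for Gumbel-max are known in discrete choice theory [10]. We derive the form that we need.

**Lemma A.2.** Let $i\ne j$ and $p_i,p_j>0$, and write $\rho_k=q_k/p_k$. Under $\theta_G$,

$$\Pr(X_p=i,X_q=j)\le p_iq_j\,\big(g(\rho_j)-g(\rho_i)\big)^+.$$

*Proof.* By stability we may assume $\rho_i<\rho_j$, so $q_j>0$. Put $s=E_i/p_i$ and $t=E_j/q_j$. Up to ties, the event says that $\rho_it<s<\rho_jt$ and that $E_k>\max(p_ks,q_kt)$ for all $k\notin\{i,j\}$.

In this region, $p_is=\max(p_is,q_it)$ and $q_jt=\max(p_js,q_jt)$. The probability is therefore

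$$p_iq_j\iint_{\rho_it<s<\rho_jt}\exp\Big(-\sum_k\max(p_ks,q_kt)\Big)\,ds\,dt.$$

The sum is at least $\max(s,t)$. Substituting $s=vt$ and integrating over $t$ bounds the double integral by $\int_{\rho_i}^{\rho_j}\max(1,v)^{-2}\,dv$. ∎

**Proof of Theorem 4.1.** Stability is Lemma A.1. For (Mon1), we may assume $p_i,q_i>0$, and then

$$\Pr(X_p=X_q=i)=\frac1{1+\sum_{k\ne i}\max(p_k/p_i,\,q_k/q_i)}\ge\frac{p_iq_i}{p_i+q_i-p_iq_i}\ge p_iq_i.$$

For (Mon2), we may assume $p_i,p_j,q_j>0$. Since $0\le g<2$, Lemma A.2 gives the factor $2$.

If $\Delta=\Delta(\mathcal M)$ is finite, then $p$ and $q$ have the same support. On it, $\rho_{\min}\le1\le\rho_{\max}\le\Delta\rho_{\min}$. By the AM–GM inequality,

$$g(\rho_j)-g(\rho_i)\le2-\frac1{\rho_{\max}}-\rho_{\min}\le2-2\sqrt{\frac{\rho_{\min}}{\rho_{\max}}}\le2-\frac2{\sqrt\Delta}.\qquad∎$$

## B Proofs of Theorems 4.2 and 4.3

Building a hardness reduction around a small infeasible instance is an idea used for satisfiability thresholds in [12]. Here that instance is the example of Section 3.2.

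### B.1 Construction

Take a 3-CNF formula with $m$ clauses. Let $V$ be its set of $n=3m$ literal occurrences. A *group* is the set of three occurrences in one clause, and an *edge* is a pair of complementary occurrences. A *solution* is a set $I\subseteq V$ that meets each group exactly once and contains no edge. A solution exists if and only if the formula is satisfiable.

Let $\mathcal J$ consist of the empty set, the singletons, the edges and the groups. Fix a rational $\lambda\ge2$ and a large integer $K$, and put

$$h=\frac1{Kn^2},\qquad\beta=h^7,\qquad\alpha'=(1-h^8)\alpha.$$

The construction has two versions.

- In **version A**, $\alpha=h$.
- In **version B**, $\alpha$ is a positive rational constant and row $q$ is omitted.

The states are $\{o,x,y\}\cup V$. The rows have the following weights.

| Row | $o$ | $x$ | $y$ | $z\in V$ |
|---|---|---|---|---|
| $p^J$, for $J\in\mathcal J$ | $1$ | $\alpha$ | $\beta/\lambda$ | $(1+h)h^3$ if $z\in J$, else $h^3$ |
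| $\bar p^J$, for each group $J$ | $1$ | $\alpha'$ | $\beta/\lambda$ | $(1+h)h^3$ if $z\in J$, else $h^3$ |
| $r$ | $1$ | $\alpha'$ | $\beta$ | $h^3$ |
| $q$ | $1$ | $\alpha/\lambda$ | $\beta$ | $h^3$ |

We call the rows $p^J$ and $\bar p^J$ *test rows*, and write $p=p^\emptyset$.

The MDP has one action for each listed row, and that action has the same distribution at every state. It suffices to study models of the listed rows. A model of the MDP restricts to one by fixing a state. Conversely, a model of the listed rows extends to the MDP by using the same response at every state. Both operations preserve stability and $c$-monotonicity.

**Conventions.** Implied constants depend only on $\lambda$ and, in version B, on $\alpha$. We write $u\approx v$ for $u=(1+O(1/K))v$. The constant $K$ is chosen last, independently of the formula, so the reduction takes polynomial time. Every row has total weight at least $1$, and this total is $\approx1+\alpha$. Set

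$$\mu_0=\Big(1-\frac1\lambda\Big)\frac{\alpha\beta}{(1+\alpha)^2}.$$

**Cross-ratio.** Between any two rows, each weight changes by a factor in $[1/\lambda,\lambda]$, so $\Delta(\mathcal M)\le\lambda^2$. In version B with $\lambda=2$, the factors from a test row to any other row lie in $[1/(1+h),2]$, so $\Delta(\mathcal M)\le3$.

### B.2 Unsatisfiable Formulas

**Lemma B.1.** If there is no solution, every stable model satisfies

$$\Pr(X_p=x,X_r=y)\ge(1-O(1/K))\,\mu_0. \tag{2}$$

In version A, it also satisfies

$$\Pr(X_p=x,X_q=y)\ge(2-O(1/K))\,\mu_0. \tag{3}$$

*Proof.* Every implication between outcomes below is an instance of (1) and holds almost surely. Let $W$ be the total weight of $p$. Define

$$A_J=\{X_{p^J}=x\},\qquad D_z=A_\emptyset\setminus A_{\{z\}}.$$

*Step 1: complementary literals rarely occur together.* Lowering only the weight of $z$ cannot displace $x$, so $A_{\{z\}}\subseteq A_\emptyset$. Let $\{z,z'\}$ be an edge. On $A_{\{z\}}$, row $p^{\{z,z'\}}$ selects $x$ or $z'$. On $A_{\{z'\}}$, it selects $x$ or $z$. Hence $A_{\{z\}}\cap A_{\{z'\}}\subseteq A_{\{z,z'\}}$. Inclusion–exclusion, as in the Block–Marschak identities [14], gives

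$$\Pr(D_z\cap D_{z'})\le\frac\alpha W-\frac{2\alpha}{W+h^4}+\frac\alpha{W+2h^4}=\frac{2\alpha h^8}{W(W+h^4)(W+2h^4)}\le2\alpha h^8.$$

*Step 2: the two rows of a group rarely disagree about $x$.* For a group $J$, let

$$F_J=\{X_{p^J}=x,\ X_{\bar p^J}\ne x\}.$$

Since $X_{\bar p^J}=x$ implies $X_{p^J}=x$, we have

$$\Pr(F_J)=p^J_x-\bar p^J_x\le\alpha-\alpha'=\alpha h^8.$$

*Step 3: the near-tie is rare.* Let $B=\{X_p=x,\ X_r\notin\{x,y\}\}$. Suppose $B$ occurs and no $F_J$ occurs. Fix a group $J$.

- From $r$ to $\bar p^J$, the weights in $J$ rise, the weight of $y$ falls, and the others are unchanged. As $X_r\ne y$, we get $X_{\bar p^J}\in\{X_r\}\cup J$. In particular, $X_{\bar p^J}\ne x$.
- Since $F_J$ does not occur, $X_{p^J}\ne x$.
- From $p$ to $p^J$, only the weights in $J$ change, and they rise. As $X_p=x$, it follows that $X_{p^J}=z$ for some $z\in J$.
- From $p^J$ to $p^{\{z\}}$, the weight of $z$ is unchanged and no weight rises. Thus $X_{p^{\{z\}}}=z$, and $D_z$ occurs.

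This selects one $z$ in each group for which $D_z$ occurs. There is no solution, so two selected occurrences form an edge. There are at most $n^2/2$ edges, so Steps 1 and 2 give

$$\Pr(B)\le(m+n^2)\,\alpha h^8\le2\alpha\beta/K.$$

*Step 4: conclusion.* We have $\Pr(X_p=x,X_r=y)\ge p_x-r_x-\Pr(B)$. Replacing $\alpha'$ by $\alpha$ in row $r$ can only increase $r_x$, so

$$p_x-r_x\ge\frac\alpha W-\frac\alpha{W+(1-1/\lambda)\beta}\approx\mu_0.$$

This proves (2).

In version A, only the weight of $x$ changes from $q$ to $r$, and it rises. So $X_q=y$ implies $X_r\in\{x,y\}$. Writing $W_q,W_r$ for the total weights,

$$\Pr(X_q=y,X_r=x)\ge q_y-r_y=\frac{\beta(\alpha'-\alpha/\lambda)}{W_qW_r}\approx\mu_0.$$

This event is disjoint from the event in (2). Both are contained in $\{X_p=x,X_q=y\}$, because $X_r=x$ implies $X_p=x$ and $X_r=y$ implies $X_q=y$. This proves (3). ∎

### B.3 Satisfiable Formulas

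Let $I$ be a solution. Each $J\in\mathcal J$ meets $I$ at most once, and each group meets it exactly once. Define the following response functions, ignoring the last column in version B.

| | Test row with set $J$ | $r$ | $q$ |
|---|---|---|---|
| $\omega_o$ | $o$ | $o$ | $o$ |
| $\omega_x$ | $x$ | $x$ | $o$ |
| $\omega_y$ | $o$ | $y$ | $y$ |
| $\omega_{xy}$ | $x$ | $y$ | $y$ |
| $\omega_z$, for $z\in I$ | $z$ if $z\in J$, else $x$ | $x$ | $o$ |
| $\omega_I$ | $z$ if $J\cap I=\{z\}$, else $x$ | $o$ | $o$ |

Identify each response function with its point mass, and put

$$\sigma=\omega_I+m\,\omega_x+\omega_y-\omega_{xy}-\omega_o-\sum_{z\in I}\omega_z.$$

**Lemma B.2.** There is $\mu\approx\mu_0$ such that $\theta^*=\theta_G+\mu\sigma$ is a stable model.

*Proof.* We check the marginals, non-negativity and stability in turn.

*Marginals.* Written as a formal sum of states, the marginal of $\sigma$ vanishes in every row:

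- in a test row with $J\cap I=\{z\}$, it is $z+mx+o-x-o-(z+(m-1)x)=0$;
- in a test row with $J\cap I=\emptyset$, it is $x+mx+o-x-o-mx=0$;
- in row $r$, it is $o+mx+y-y-o-mx=0$;
- in row $q$, it is $o+mo+y-y-o-mo=0$.

*Non-negativity.* The functions $\omega_{xy}$, $\omega_o$ and $\omega_z$ for $z\in I$ are distinct. We show that $\theta_G$ gives each of them mass at least $\mu$. Call $E_k/w_k$ the *time* of state $k$ in row $w$, so the state with the smallest time is selected. Let $\hat w_k$ be the largest weight of $k$ in any row.

For $\omega_{xy}$, put $t=E_x/\alpha'$ and consider the event

$$\beta t/\lambda<E_y<\beta t,\qquad E_k>\hat w_kt\quad\text{for all }k\in\{o\}\cup V.$$

In a test row, $x$ has time at most $t$ and every other time exceeds $t$. In $r$ and $q$, only $y$ has time below $t$. The response is therefore $\omega_{xy}$. Define $\mu$ to be the probability of this event. With $H=1+n(1+h)h^3$,

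$$\mu=\frac{\alpha'}{\alpha'+H+\beta/\lambda}-\frac{\alpha'}{\alpha'+H+\beta}\approx\mu_0=O(\alpha h^7).$$

The response is $\omega_o$ whenever $E_o<E_k/\hat w_k$ for all $k\ne o$. This event has probability $1/\sum_k\hat w_k=\Omega(1)$, which exceeds $\mu$ for large $K$.

For $\omega_z$, put $\delta=h/8$ and consider the event

$$E_x/\alpha\in[1-2\delta,1-\delta],\qquad E_o\in[1,1+\delta],\qquad E_z/h^3\in[1+2\delta,1+3\delta],$$

with $E_k>2\hat w_k$ for every other state $k$. On this event:

- in a test row with $z\in J$, state $z$ is selected, since $(1+3\delta)/(1+8\delta)<1-2\delta$;
- in the other test rows and in $r$, state $x$ is selected, since $(1-\delta)/(1-h^8)<1$;
- in $q$, state $o$ is selected, since $\lambda(1-2\delta)>1+\delta$.

The response is therefore $\omega_z$. The three intervals confine $E_x,E_o,E_z$ to bounded ranges of lengths $\alpha\delta$, $\delta$ and $h^3\delta$. The remaining conditions have probability $\Omega(1)$. Hence the event has probability $\Omega(\alpha h^6)$, which exceeds $\mu$ for large $K$.

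*Stability.* By Lemma A.1, it suffices to show that $\omega_x$, $\omega_y$ and $\omega_I$ are scored. In each case set $u_o=1$, and set unspecified coordinates to $0$. For $\omega_x$, take $u_x=3/(2\alpha)$. For $\omega_y$, take $u_y=3/(2\beta)$. For $\omega_I$, take

$$u_x=\frac2{\alpha+\alpha'},\qquad u_z=\frac1{(1+h/2)h^3}\quad(z\in I).$$

With this last vector, the score $w_xu_x$ lies in $(1,1+h^8]$ in the rows $p^J$, and is below $1$ in all other rows. A state $z\in I$ has score $(1+h)/(1+h/2)>1+h^8$ in test rows with $z\in J$, and score below $1$ elsewhere. Every row $\bar p^J$ has exactly one such $z\in J$. The maximisers are thus unique and agree with $\omega_I$. ∎

**Lemma B.3.** For large $K$, the model $\theta^*$ is monotone in version A. It is also monotone in version B when $\lambda=2$ and $\alpha<1$.

*Proof.* All rows are positive, so (Mon1) follows by summing (Mon2) over $j\ne i$. For normalised rows $w,w'$ and states $i\ne j$, we must show that

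$$R=\frac{\Pr(X_w=i,X_{w'}=j)}{w_iw'_j}\le1.$$

By symmetry, one ordering of each pair of rows suffices.

*The ratio under $\theta_G$.* Up to an error $O(1/K)$, every likelihood ratio $\rho_k=w'_k/w_k$ equals $1$, with the following exceptions.

| $w$ | $w'$ | Exceptions |
|---|---|---|
| test row | test row | none |
| test row | $r$ | $\rho_y\approx\lambda$ |
| $r$ | $q$ | $\rho_x\approx1/\lambda$ |
| test row | $q$ | $\rho_x\approx1/\lambda$ and $\rho_y\approx\lambda$ |

Note that $g(\lambda)-g(1)=g(1)-g(1/\lambda)=1-1/\lambda$. Lemma A.2 therefore gives

$$R\le1-1/\lambda+O(1/K), \tag{4}$$

except in the *critical case*, where $w$ is a test row, $w'=q$ and $(i,j)=(x,y)$. In that case it gives $R\le2-2/\lambda+O(1/K)$.

*The effect of adding $\mu\sigma$.* There are three cases.

- **Neither state is $y$.** Here $w_iw'_j=\Omega(\alpha h^6)$. The total added mass is $(m+2)\mu=O(n\alpha h^7)$. So $R$ increases by at most $O(nh)=O(1/K)$, and (4) still holds.
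- **The states are $o$ and $y$.** Only $\omega_y$ can add mass. It does so when a test row selects $o$ and either $r$ or $q$ selects $y$. Then $w_iw'_j\approx\beta/(1+\alpha)^2$, so
$$R\le(1-1/\lambda)(1+\alpha)+O(1/K).$$
- **One state is $y$ and the other is not $o$.** No mass is added. In the critical case, the term $-\mu\,\omega_{xy}$ removes mass $\mu\approx(1-1/\lambda)w_xq_y$. So (4) now holds there too.

Under either hypothesis of the lemma, each of these bounds is below $1$ for large $K$. ∎

### B.4 Completing the Proofs

**Proof of Theorem 4.2.** Choose a rational $\lambda>2$ with $\lambda^2\le\Delta$ and $2-2/\lambda>c$. Part 1 follows from Lemma 3.1 with a sufficiently small rational $\alpha$.

For part 2, use version A. If the formula is satisfiable, Lemmas B.2 and B.3 give a stable monotone model. Otherwise, since $p_xq_y\approx\alpha\beta/(1+\alpha)^2$, inequality (3) shows that every stable model has

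$$\frac{\Pr(X_p=x,X_q=y)}{p_xq_y}\ge2-\frac2\lambda-O(1/K),$$

which exceeds $c$ for large $K$.

For part 3, it remains to show membership in NP. The marginals, stability and $c$-monotonicity impose polynomially many linear constraints on $\theta\ge0$. The coefficients are $0$ or $1$, and the right-hand sides are rational. If the system is feasible, a basic feasible solution has polynomial support and polynomial bit length, and serves as a certificate. ∎

**Proof of Theorem 4.3.** Use version B, observe $r\to y$, and ask for $\Pr(X_p=x\mid X_r=y)$. Here $r_y\approx\beta/(1+\alpha)$.

Suppose the formula is satisfiable. Among the terms of $\sigma$, only $\omega_{xy}$ has $X_p=x$ and $X_r=y$. Lemma A.2, with $\rho_x\approx1$ and $\rho_y\approx\lambda$, gives

$$\Pr\nolimits_{\theta^*}(X_p=x,X_r=y)\le(1+O(1/K))\mu_0-\mu=O(\beta/K).$$

So the counterfactual probability under $\theta^*$ is $O(1/K)$.

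If the formula is unsatisfiable, (2) shows that every stable model has

$$\Pr(X_p=x\mid X_r=y)\ge\Big(1-\frac1\lambda\Big)\frac\alpha{1+\alpha}-O(1/K).$$

For part 1, take $\lambda=2$ and a rational $\alpha<1$ for which the main term exceeds $1/4-\gamma$. Then $\theta^*$ is monotone by Lemma B.3. Also $\Delta(\mathcal M)\le3$, so Theorem 4.1 ensures that the minimum is over a non-empty set for every formula.

For part 2, take $\lambda$ and $\alpha$ so large that the main term exceeds $1-\gamma$. The cross-ratio is at most $\lambda^2$. In both parts, a sufficiently large $K$ completes the proof. ∎

## C Proof of Theorem 5.1

**The MDP.** There are outcome states $o,z,x_1,\dots,x_{100}$. The process begins in a start state and repeats a round of four steps.

1. The start state moves to a *context*. With probability $1/2$, this is $(x_i,x_j)$ for a uniformly random ordered pair $i\ne j$. Otherwise it is $(x_i,z)$ for a uniformly random $i$.
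2. In context $(u,v)$, three actions lead deterministically to the *gamble* $G_u$, the gamble $G_v$, or the *probe* $D_{uv}$.
3. The gamble $G_u$ moves to $o$ or $u$, each with probability $1/2$. The probe $D_{x_ix_j}$ moves to $o,x_i,x_j$ with probabilities $0.49,0.49,0.02$. The probe $D_{x_iz}$ moves uniformly to $o,x_i,z$.
4. Every outcome state returns to the start state.

The reward is $+1$ at $z$ and at each $G_{x_i}$. It is $-1$ at each $x_i$ and at each probe, and $0$ elsewhere. Thus a round through $G_{x_i}$ pays $1$ on outcome $o$, and a round through $G_z$ pays $1$ on outcome $z$. The other gamble outcomes pay $0$, and a round through a probe pays at most $0$.

Only contexts offer a choice. To obtain a common action set, give every missing action reward $-2$ and a deterministic move to an absorbing state of reward $0$. Using such an action never helps. The behavioural policy always chooses the probe.

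**The pessimistic value.** Consider any counterfactual MDP within the bounds. By (B1), deterministic transitions are unchanged, and the start state moves to the observed context. Choose the counterfactual action from the observed probe outcome as follows.

| Context | Observed outcome | Gamble chosen | Constraint | Expected pay |
|---|---|---|---|---|
| $(x_i,x_j)$ | $o$ | $G_{x_i}$ | $Q_{x_i}=0$ by (B2) | $1$ |
| $(x_i,x_j)$ | $x_i$ | $G_{x_j}$ | $Q_{x_j}\le1/2$ by (B3) | $\ge1/2$ |
| $(x_i,x_j)$ | $x_j$ | $G_{x_i}$ | $Q_{x_i}\le1/2$ by (B3) | $\ge1/2$ |
| $(x_i,z)$ | $o$ | $G_{x_i}$ | $Q_{x_i}=0$ by (B2) | $1$ |
| $(x_i,z)$ | $z$ | $G_z$ | $Q_o=0$ by (B2) | $1$ |
| $(x_i,z)$ | $x_i$ | $G_z$ | $Q_o\le1/2$ by (B3) | $\ge1/2$ |

Let $C_\ell\in\{1/2,1\}$ be the guarantee in the last column for round $\ell$. Then $\underline V(\tau)\ge\sum_{\ell=1}^kC_\ell$, and

$$\mathbb E\,C_\ell=\tfrac12\cdot0.745+\tfrac12\cdot\tfrac56>0.7891.$$

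**The value under an arbitrary SCM.** Fix a round and any model for its third step. Let $L_u$ indicate that gamble $G_u$ would pay $0$, so $\mathbb E L_u=1/2$. In context $(u,v)$, even an agent who knows all the noise earns at most $1-L_uL_v$.

Put $N=\frac1{100}\sum_iL_{x_i}$. Let $A$ be the average of $\mathbb E[L_{x_i}L_{x_j}]$ over $i\ne j$, and let $B=\mathbb E[NL_z]$. Then $\mathbb E N^2=\frac{99}{100}A+\frac1{200}$. Since $N+L_z/2$ has mean $3/4$,

$$\frac9{16}\le\mathbb E\Big(N+\frac{L_z}2\Big)^2=\mathbb E N^2+B+\frac18\le A+B+\frac1{200}+\frac18.$$

Hence $A+B\ge0.4325$. The context is drawn at a different time step, so it is independent of the indicators. Therefore

$$\mathbb E[1-L_uL_v]=1-\frac{A+B}2\le0.78375.$$

Summing over the rounds proves the bounds in expectation.

**Concentration.** Let $Y_\ell$ be the conditional expectation of $1-L_uL_v$ in round $\ell$, given the observations of that round. Different rounds use independent noise, so $V_{\boldsymbol\theta}(\tau)\le\sum_\ell Y_\ell$. The variables $C_\ell-Y_\ell$ are independent, lie in $[-1/2,1]$, and have mean at least $0.0053$. By Hoeffding's inequality, their sum is at least $k/200$ with probability $1-e^{-\Omega(k)}$. ∎
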